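\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ov{\overline{V}}
\def\uv{\underline{V}}
\def\tO{\widetilde{O}}
\def\gap{\mathrm{gap}}
\def\KL{\mathrm{KL}}
\def\Lap{\mathrm{Lap}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Private Self-Play without the Curse of Multiagency:\\ Sample Complexity and a Barrier for Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
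\maketitle

\begin{abstract}
We determine how many episodes are needed to learn a Nash equilibrium privately by self-play, up to logarithms and powers of the horizon. In a zero-sum Markov game with $S$ states and with $A$ and $B$ actions for the two players, our algorithm finds an $\alpha$-approximate equilibrium from $S(A+B)(1/\alpha^2+1/(\alpha\epsilon))$ episodes under pure $\epsilon$-central differential privacy (DP), and hence under Joint DP. Under Local DP it uses $S^2(A+B)/(\alpha\epsilon)^2$ episodes. The previous privacy costs were $S^2AB/(\alpha\epsilon)$ and $S^4A^2B^2/(\alpha\epsilon)^2$. We prove matching lower bounds under central and Local DP, and under Joint DP when $A=B$ and $\alpha$ is small. We also show that the analogous regret bound is false. Under central DP with $A=B$, the additive cost of privacy in the regret is at least of order $SA^{5/4}/\epsilon$. Thus privacy is polynomially more expensive for playing well than for learning to play well.
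\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In self-play, a central agent controls both sides of a game and improves its policies from the resulting trajectories. When each trajectory records the behavior of real users, those policies can disclose what the users did. Differential privacy (DP) \citep{dwork2006} limits this disclosure. Its two usual forms in reinforcement learning (RL) are Joint DP (JDP), where the agent is trusted \citep{vietri2020}, and Local DP (LDP), where it is not \citep{garcelon2021}.

\citet{qiao2024} brought both notions to two-player zero-sum Markov games. Their algorithm, DP-Nash-VI, privatizes a count for every state, joint action and next state, and its privacy cost grows with the size $S^2AB$ of this table. Without privacy, joint actions need not be enumerated: the sample complexity of V-learning is proportional to $S(A+B)$ \citep{jin2021}. However, V-learning updates an adversarial bandit algorithm after every visit, which is expensive to do privately. The private bandit regret of order $\sqrt{AK/\epsilon}$ over $K$ rounds \citep{asi2025}, for example, suggests that the entire sample complexity would be multiplied by $1/\epsilon$. This leads to the following question.

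\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|}
\hline
 & Episodes under $\epsilon$-central DP and $\epsilon$-JDP & Episodes under $\epsilon$-LDP\\
\hline
DP-Nash-VI \citep{qiao2024} & $\frac{H^3SAB}{\alpha^2}+\frac{H^3S^2AB}{\alpha\epsilon}$ & $\frac{H^6S^4A^2B^2}{\alpha^2\epsilon^2}$\\
DP-Anchor (Algorithm \ref{alg:main}) & $H^6S(A+B+H^2)\left(\frac{1}{\alpha^2}+\frac{1}{\alpha\epsilon}\right)$ & $\frac{H^9S^2(A+B+H^2)}{\alpha^2\epsilon^2}$ $^\dagger$\\
\hline
Lower bounds (Theorems \ref{thm:lowercentral}, \ref{thm:lowerlocal}) & $S(A+B)\left(\frac{1}{\alpha^2}+\frac{1}{\alpha\epsilon}\right)$ $^*$ & $\frac{S^2(A+B)}{\alpha^2\epsilon^2}$ $^\dagger$\\
\hline
\end{tabular}}
\caption{Episodes needed for an $\alpha$-approximate Nash equilibrium with horizon $H$ and $\epsilon\le1$, omitting logarithms. $*$: Under JDP alone, this is proved for $A=B$ and $\alpha\lesssim1/A$. $\dagger$: The local randomizer may depend on earlier messages.}\label{tab:comparison}
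\end{table}

\begin{question}
Can self-play be made private at an additive cost proportional to $S(A+B)/\epsilon$, with no dependence on the number of joint actions?
\end{question}

\noindent\textbf{Our contributions.} The answer is yes for sample complexity and, when the deployed policies are public, no for regret.

\begin{itemize}
\item We give a model-free algorithm, DP-Anchor, that outputs an $\alpha$-approximate Nash equilibrium in Markov policies from $\tO(\mathrm{poly}(H)\,S(A+B)(1/\alpha^2+1/(\alpha\epsilon)))$ episodes (Theorem \ref{thm:central}). It satisfies pure $\epsilon$-central DP and $\epsilon$-JDP. The bound has no lower order term in $S^2$ or $AB$, and it needs no simulator or reachability assumption. Its dependence on $S,A,B,\alpha,\epsilon$ is optimal in the sense of Theorem \ref{thm:lowercentral}.

\item With a different Privatizer, the same algorithm satisfies $\epsilon$-LDP and uses $\tO(\mathrm{poly}(H)\,S^2(A+B)/(\alpha\epsilon)^2)$ episodes (Theorem \ref{thm:local}). This is also optimal in $S,A,B,\alpha,\epsilon$ (Theorem \ref{thm:lowerlocal}).

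\item Under central DP, every algorithm has worst-case regret $\Omega(S(A+B)\min\{A,B\}^{1/4}/\epsilon)$ after a number of episodes that is linear in $1/\epsilon$ (Theorem \ref{thm:regret}). Hence the cost $S(A+B)/\epsilon$, which appears in the lower bound stated by \citet{qiao2024}, cannot be attained in this model. The obstruction is that exploratory play can be exploited by the opponent.
\end{itemize}

\subsection{Related work}

Table \ref{tab:comparison} compares our bounds with those of \citet{qiao2024}, which are, to our knowledge, the best available for private self-play in Markov games. For a single agent under JDP, the privacy terms of \citet{vietri2020,chowdhury2022,qiao2023} are quadratic in $S$. Under LDP, \citet{richard2026} shows that contextual bandits have minimax regret $\widetilde\Theta(S\sqrt{AK}/\epsilon)$, and leaves a gap of $HS$ for MDPs with non-interactive randomizers.

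\citet{luu2026} recently showed that the JDP lower bounds of \citet{vietri2020} fail for many actions and small $\epsilon$, because JDP hides a user's own action. In particular, finding a good arm under JDP has a privacy cost only logarithmic in the number of arms. We therefore distinguish JDP from central DP and prove all our lower bounds directly. Theorem \ref{thm:lowercentral} shows that this logarithmic cost does not extend to games.

Our stage-game solver uses several known ideas. Sampling from the difference of two strategies is due to \citet{carmon2019}, and \citet{alacaoglu2022} combine it with an anchor averaged in the dual space. Nested variance reduction appears in \citet{zhou2018} and, with privacy, in \citet{asi2021}. The optimistic correction follows \citet{rakhlin2013,malitsky2020}. Monotone value updates that yield Markov policies come from \citet{jin2021}. What we add is one moving anchor at every time scale. The anchors pay both for the privacy noise and for values that change while a stage game is being solved. Appendix \ref{sec:erw} gives further references.

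\section{Problem Setup}\label{sec:setup}

\subsection{Markov Games and Regret}

A two-player zero-sum episodic Markov game has a set $\mathcal S$ of $S$ states, action sets $\mathcal A,\mathcal B$ of sizes $A,B$, a horizon $H$ and a fixed initial state $s_1$. At step $h$ the max-player picks $a_h$ and the min-player picks $b_h$. They observe the reward $r_h(s_h,a_h,b_h)\in[0,1]$ and the next state $s_{h+1}\sim P_h(\cdot|s_h,a_h,b_h)$. Our algorithm knows neither $r$ nor $P$. Our lower bounds hold even if $r$ is known.

\noindent\textbf{Policies and values.} For Markov policies $\mu_h(\cdot|s)\in\Delta(\mathcal A)$ and $\nu_h(\cdot|s)\in\Delta(\mathcal B)$, let $V_h^{\mu,\nu}(s)$ be the expected reward collected from state $s$ at step $h$ onward. Put $V_h^{\dagger,\nu}=\max_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\min_\nu V_h^{\mu,\nu}$. The Nash value $V^\star_h$ satisfies $V_h^{\mu,\dagger}\le V_h^\star\le V_h^{\dagger,\nu}$ for all $\mu,\nu$.

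\noindent\textbf{Learning objectives.} Let $\gap(\mu,\nu)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)$. A pair is \emph{$\alpha$-approximate Nash} if its gap is at most $\alpha$. In episode $k\in[K]$ the agent deploys a possibly correlated Markov policy $\pi^k$ with marginals $(\mu^k,\nu^k)$. At the end it outputs $(\mu^{\rm out},\nu^{\rm out})$. The sample complexity is the number of episodes needed for the output to be $\alpha$-approximate Nash, and
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\gap(\mu^k,\nu^k).
\]
Throughout, $\epsilon\in(0,1]$, $\alpha\in(0,H]$, $\beta\in(0,1)$ and
\[
N=A+B+H^2,\qquad \rho=1+1/H,\qquad \iota=2\log\big(800H^2SABK/(\alpha\beta)\big).
\]
The notations $\tO$ and $\widetilde\Omega$ hide universal constants and powers of $\iota$.

\subsection{Differential Privacy in Multi-agent RL}

Each episode involves a new pair of users, described by the states and rewards with which it would respond to every sequence of joint actions. Let $X_k$ be the trajectory of episode $k$. The \emph{transcript} is $(\pi^1,\dots,\pi^K,\mu^{\rm out},\nu^{\rm out})$. Two distributions are \emph{$\epsilon$-close} if the probabilities they give to any event are within a factor $e^\epsilon$.

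\begin{definition}[Central DP]
An agent satisfies $\epsilon$-central DP if feeding it two fixed sequences of trajectories that differ in one episode produces $\epsilon$-close distributions of the transcript.
\end{definition}

\begin{definition}[Joint DP]
An agent satisfies $\epsilon$-JDP if, for every $k$, replacing the $k$-th pair of users produces $\epsilon$-close joint distributions of the output and the actions in all episodes other than $k$.
\end{definition}

\begin{definition}[Local DP]
In the local protocol, the agent sends the $k$-th pair a policy $\pi^k$ and a randomizer, both chosen from earlier messages. It receives only the output of the randomizer on $X_k$. It satisfies $\epsilon$-LDP if each randomizer has $\epsilon$-close output distributions on any two trajectories.
\end{definition}

\begin{remark}
Central DP implies JDP (Lemma \ref{lem:measure}), and the JDP guarantee of DP-Nash-VI is obtained through this stronger property. Our local protocol is sequentially interactive in the sense of \citet{duchi2013}, whereas DP-Nash-VI uses one fixed randomizer.
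\end{remark}

\section{Algorithm}\label{sec:alg}

DP-Anchor (Algorithm \ref{alg:main}) runs one process for each pair $(h,s)$. A process sees data only by sending \emph{requests} to a Privatizer, one at a time.

A request $(p,f,\sigma)$ consists of a distribution $p$ on $\mathcal A\times\mathcal B$, a fixed function $f(a,b,r,s')\in[-1,1]$ and a precision $\sigma\in(0,1]$. Its \emph{target} $\bar f$ is the mean of $f$ when $(a,b)\sim p$ is played at $(h,s)$. A request is opened just before an episode. While it is open, the deployed policy plays $p$ at $(h,s)$, and each episode with $s_h=s$ is a \emph{visit}. The Privatizer may close the request at the end of any episode, and it then returns an answer.

\begin{assumption}[Private answers]\label{assump}
There are numbers $E_1,E_2\ge0$ and, for each request, a random variable $\zeta$ determined when the request closes (or after episode $K$ if it never does), such that:\\
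(1) Given everything that happens before the request is opened, $\E\, e^{\lambda\zeta}\le e^{\lambda^2/\iota^2}$ for all $|\lambda|\le\iota$.\\
(2) With probability at least $1-\beta/4$, every closed request has answer $\bar f+\sigma\zeta$, and every request that is open for $D$ episodes receives at most $3\iota^2/\sigma^2+(E_1+E_2\sqrt D)/\sigma$ visits.
\end{assumption}

Section \ref{sec:private} constructs such Privatizers.

\begin{algorithm}[t]
\caption{DP-Anchor}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Number of episodes $K$, accuracy $\alpha$, failure probability $\beta$, a Privatizer.
\STATE \textbf{Initialize}: $\ov_h\equiv H-h+1$ and $\uv_h\equiv0$ for $h\le H+1$. Widths $\Theta_h\equiv1$ for $h\le H$ and $\Theta_{H+1}\equiv0$. Uniform recommended policies $\widehat\mu,\widehat\nu$.
\FOR{all $(h,s)\in[H]\times\mathcal S$ in parallel}
\WHILE{$\Theta_h(s)>\alpha/(48H)$}
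\STATE $(\bar x,\bar y,\overline v,\underline v)\leftarrow\textsc{Solve}(h,s,\theta)$ with $\theta=\Theta_h(s)/\rho^2$.
\STATE If $H\overline v<\ov_h(s)$, set $\ov_h(s)\leftarrow\max\{H\overline v,0\}$ and $\widehat\nu_h(\cdot|s)\leftarrow\bar y$.
\STATE If $H\underline v>\uv_h(s)$, set $\uv_h(s)\leftarrow\min\{H\underline v,H-h+1\}$ and $\widehat\mu_h(\cdot|s)\leftarrow\bar x$.
\STATE $\Theta_h(s)\leftarrow\Theta_h(s)/\rho$.
\ENDWHILE
\STATE Play uniformly at $(h,s)$ from now on.
\ENDFOR
\STATE After $K$ episodes, interrupt all processes. \textbf{Return}: $(\mu^{\rm out},\nu^{\rm out})=(\widehat\mu,\widehat\nu)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithmic design.} The tables $\ov,\uv$ bound the best-response values of the recommended policies, and $H\Theta$ bounds their difference. Each call to \textsc{Solve} (Algorithm \ref{alg:solve}) shrinks one width by the factor $\rho$. Between two episodes, all tables are updated before any new request is opened. A superscript $k$ denotes the tables in force during episode $k$, and $K+1$ denotes the final tables.

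Fix $(h,s)$. We write $v=(v^x,v^y)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal B}$, $\|v\|=\|v^x\|_1+\|v^y\|_1$ and $\mathcal Z=\Delta(\mathcal A)\times\Delta(\mathcal B)$. On $\mathcal Z$, $\KL$ is the sum of the two relative entropies. Define two $A\times B$ matrices and a linear map by
\[
\overline M_k=\tfrac1H[r_h+P_h\ov^k_{h+1}](s,\cdot,\cdot),\quad
\underline M_k=\tfrac1H[r_h+P_h\uv^k_{h+1}](s,\cdot,\cdot),\quad
G_kv=\big(\overline M_kv^y,\,-\underline M_k^\top v^x\big).
\]

\noindent\textbf{Three subroutines.} A signed vector $q$ has up to $A+B$ \emph{probes}. The probe of row $a$ plays $a$ against $b\sim|q^y|/\|q^y\|_1$. The probe of column $b$ plays $b$ against $a\sim|q^x|/\|q^x\|_1$. A probe with a zero denominator is omitted, and the corresponding estimate below is $0$.
\begin{itemize}
\item $\textsc{Explore}(p,\sigma)$ repeats the request $(p,\Theta_{h+1}(s'),\sigma)$, each time with the current widths, until an answer is at most $\theta+\sigma$.
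\item $\textsc{Measure}(q,\sigma)$ estimates $G_kq$, where $k$ is the next episode at the time of the call. It makes one request of precision $\sigma$ per probe. For a row it uses $f=\mathrm{sign}(q^y(b))(r+\ov^k_{h+1}(s'))/H$ and multiplies the answer by $\|q^y\|_1$. For a column it uses $f=-\mathrm{sign}(q^x(a))(r+\uv^k_{h+1}(s'))/H$ and multiplies the answer by $\|q^x\|_1$.
\item $\textsc{Query}(q,\sigma)$ runs $\textsc{Explore}(p,\sigma)$ for every probe $p$ of $q$, and then returns $\textsc{Measure}(q,\sigma)$.
\end{itemize}

\noindent\textbf{Anchors.} \textsc{Solve} computes iterates $z_1,\dots,z_T\in\mathcal Z$. At each level $\ell\in\{0,\dots,L\}$ we cut $[T]$ into consecutive \emph{blocks} of length $2^\ell$. The \emph{anchor} $w_{\ell,t}$ is constant on each block. On the first block it is the uniform pair $z_0$. On a later block it is the coordinatewise geometric mean of the iterates of the previous block, normalized to lie in $\mathcal Z$. In particular $w_{0,t}=z_{t-1}$. We set $w_{L+1,t}=0$ and
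\[
q_{\ell,t}=w_{\ell,t}-w_{\ell+1,t},\qquad d_t=z_{t-1}-z_{t-2}\quad(z_{-1}=z_0).
\]

\begin{algorithm}[t]
\caption{$\textsc{Solve}(h,s,\theta)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE $\eta=1/(20H)$, $\gamma=4000/\eta$, $R=\lceil\gamma\iota^2/\eta\rceil$, $L=\lceil\log_2(1/\theta)\rceil$, $T=2^LR$.
\FOR{$t=1,\dots,T$}
\FOR{each $\ell=L,L-1,\dots,0$ such that a level-$\ell$ block begins at $t$}
\STATE If $\ell=L$, run $\textsc{Explore}(w^x_{L,t}\times w^y_{L,t},\eta\theta)$.\label{line:top}
\STATE $g^{(\ell)}\leftarrow\textsc{Query}(q_{\ell,t},2^{-\ell})$.
\ENDFOR
\STATE $g_t=\textsc{Query}(d_t,1)+\sum_{\ell=0}^Lg^{(\ell)}$.
\STATE $z_t=\arg\max_{z\in\mathcal Z}\big\{\ip{g_t}{z}-\gamma\sum_{\ell=0}^L2^{-\ell}\,\KL(z\|w_{\ell,t})\big\}$.\label{line:step}
\ENDFOR
\STATE $\bar z=(\bar x,\bar y)=\frac1T\sum_{t=1}^Tz_{t-1}$ and $g=\textsc{Measure}(\bar z,\eta\theta)$.\label{line:final}
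\STATE \textbf{Return}: $\bar x$, $\bar y$, $\overline v=\max_ag^x(a)+\eta\theta$, $\underline v=-\max_bg^y(b)-\eta\theta$.
\end{algorithmic}
\end{algorithm}

Line \ref{line:step} is a closed-form multiplicative update. The algorithm never estimates a transition kernel, and every policy it deploys is a product policy.

\section{Main results}\label{sec:result}

We begin with a guarantee that holds for any Privatizer.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump}, with probability at least $1-\beta$, both $\gap(\mu^{\rm out},\nu^{\rm out})$ and $\frac1K\sum_{k=1}^K\gap(\widehat\mu^k,\widehat\nu^k)$ are at most
\[
\frac\alpha2+\frac1K\,\tO\left(\frac{H^6SN}{\alpha}+H^5SNE_1+H^{7/2}SE_2\sqrt{NK}\right).
\]
In particular, the output is $\alpha$-approximate Nash once $K\ge\widetilde\Omega\left(\frac{H^6SN}{\alpha^2}+\frac{H^5SNE_1}{\alpha}+\frac{H^7S^2NE_2^2}{\alpha^2}\right)$.
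\end{theorem}

Theorem \ref{thm:main} concerns the recommended policies, which differ from the deployed ones. The next theorem shows that this distinction cannot be removed.

\begin{theorem}[Barrier for regret]\label{thm:regret}
There is a universal $c>0$ such that the following holds. Let $S\ge2$, $H\ge3$, $\min\{A,B\}\ge1024$ and $K\ge S(A+B)/\epsilon$. For every agent satisfying $\epsilon$-central DP, there is a Markov game on which
\[
\E[\mathrm{Regret}(K)]\ge c\,\min\left\{\left(\frac{S(A+B)}{\epsilon}\right)^{2/3}K^{1/3},\ \ \frac{S(A+B)\min\{A,B\}^{1/4}}{\epsilon}\right\}.
\]
\end{theorem}

Consequently, no such agent has regret $\mathrm{poly}(S,A,B,H)\sqrt K+\mathrm{poly}(S,H)(A+B)/\epsilon$, even up to logarithms. To see this, take $S=2$, $H=3$, $A=B$, $\epsilon=A^{-C}$ and $K=A^2/\epsilon$ for a large integer constant $C$. The proposed bound is then $A/\epsilon$ up to powers of $\log A$, while the theorem gives $\Omega(A^{5/4}/\epsilon)$.

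\section{Privatizers for JDP and LDP}\label{sec:private}

The proofs for this section are in Appendix \ref{sec:proofprivate}.

\subsection{Central Privatizer for Joint DP}

Let $\epsilon_0=\epsilon/(4H)$. For a request $(p,f,\sigma)$, put $n=\lceil\iota^2/\sigma^2+4\iota/(\epsilon_0\sigma)\rceil$.

(1) On opening, draw the threshold $n+6\iota/\epsilon_0+\Lap(2/\epsilon_0)$. After each episode, close the request if its number of visits plus a fresh $\Lap(4/\epsilon_0)$ variable reaches the threshold.

(2) On closing, sum $f$ over the first $n$ visits, or over all visits if there are fewer. Add $\Lap(2/\epsilon_0)$, divide by $n$ and return the result.

\begin{lemma}\label{lem:central}
With the Central Privatizer, DP-Anchor satisfies $\epsilon$-central DP and $\epsilon$-JDP. Assumption \ref{assump} holds with $E_1=64H\iota/\epsilon$ and $E_2=0$.
\end{lemma}

\begin{theorem}[Results under central DP and JDP]\label{thm:central}
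With the Central Privatizer, the output of DP-Anchor is $\alpha$-approximate Nash with probability at least $1-\beta$ once
\[
K\ge\widetilde\Omega\left(H^6S(A+B+H^2)\left(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\right)\right).
\]
For any $K$, the choice $\alpha=\min\{H,\sqrt{H^6SN/K}\}$ gives, with the same probability,
\[
\sum_{k=1}^K\gap(\widehat\mu^k,\widehat\nu^k)\le\tO\big(\sqrt{H^6SNK}+H^6SN/\epsilon\big).
\]
\end{theorem}

The recommended policies thus achieve the kind of bound that Theorem \ref{thm:regret} excludes for deployed policies. To state the lower bounds, call an agent \emph{$\alpha$-correct} if, on every game of the given size, its output after $K$ episodes is $\alpha$-approximate Nash with probability at least $3/4$.

\begin{theorem}\label{thm:lowercentral}
Let $S\ge2$, $H\ge3$, $\max\{A,B\}\ge2$ and $\alpha\le1/40$. Every $\alpha$-correct agent satisfying $\epsilon$-central DP has
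\[
K=\Omega\left(S(A+B)\left(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\right)\right).
\]
The same holds under $\epsilon$-JDP if $A=B\ge16$ is even and $\alpha\le1/(32A)$.
\end{theorem}

\subsection{Local Privatizer for Local DP}

Under LDP the number of visits is unknown, and dividing by a noisy count would bias the answer. We avoid the division by stopping a weighted noisy count when it equals one exactly. Let $\kappa=\epsilon/(12H)$. In the $i$-th episode of a request $(p,f,\sigma)$ at $(h,s)$:

(1) The users send two signs $\chi_i,\chi_i'\in\{-1,1\}$ with means $\kappa\one\{s_h=s\}$ and $\kappa\one\{s_h=s\}f(a_h,b_h,r_h,s_{h+1})$. Given the trajectory, all signs for all open requests are independent.

(2) Let $\omega_i$ be the largest integer power of $2$ not exceeding $\sigma/(2\sqrt{\iota^3i})$. If $\sum_{j\le i}\omega_j\chi_j=1$, close the request and return $\sum_{j\le i}\omega_j\chi_j'$.

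\begin{lemma}\label{lem:local}
With the Local Privatizer, DP-Anchor satisfies $\epsilon$-LDP. Assumption \ref{assump} holds with $E_1=0$ and $E_2=96H\iota^{3/2}/\epsilon$.
\end{lemma}

\begin{theorem}[Results under LDP]\label{thm:local}
With the Local Privatizer, the output of DP-Anchor is $\alpha$-approximate Nash with probability at least $1-\beta$ once
\[
K\ge\widetilde\Omega\left(\frac{H^9S^2(A+B+H^2)}{\alpha^2\epsilon^2}\right).
\]
\end{theorem}

The matching lower bound is the sample complexity form of the contextual bandit bound of \citet{richard2026}. We include its short proof.

\begin{theorem}\label{thm:lowerlocal}
Let $S\ge2$, $H\ge3$, $\max\{A,B\}\ge2$ and $\alpha\le1/40$. Every $\alpha$-correct agent satisfying $\epsilon$-LDP has $K=\Omega\big(S^2(A+B)/(\alpha\epsilon)^2\big)$.
\end{theorem}

\subsection{Some discussions}

Our bounds are not tight in $H$. Their powers of $H$ exceed those of DP-Nash-VI, which remains preferable when the horizon is long compared with the numbers of states and actions.

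We also do not determine the minimax regret. For fixed $S,H$ and $A=B$, the additive cost of central DP now lies between $A^{5/4}/\epsilon$ and the $A^2/\epsilon$ of \citet{qiao2024}. Theorem \ref{thm:regret} makes no claim about agents that satisfy only JDP.

\section{Proof overview}\label{sec:ps}

The proof of Theorem \ref{thm:main} has three steps. We describe them for central DP and ignore powers of $H$ in the counts.

\noindent\textbf{Step (1): noise is paid for by movement.} \textsc{Solve} makes $T\approx1/\theta$ iterations. Level $\ell$ is refreshed $T2^{-\ell}$ times at precision $2^{-\ell}$, so its privacy cost is only $(A+B)T/\epsilon$ visits. The low levels are therefore very imprecise. However, the error of a query is proportional to its norm, and that norm is controlled by the distance between the iterates and the anchors. The update contributes a negative multiple of
\[
\Psi=\sum_{t=1}^T\sum_{\ell=0}^L2^{-\ell}\|z_t-w_{\ell,t}\|^2
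\]
to the solver's regret. This term absorbs the noise of all lower levels at once.

\noindent\textbf{Step (2): changing values are paid for in the same way.} The values at step $h+1$ change during a call. Restarting after each change could cost a factor $S$, so we keep the stale estimates. Monotonicity makes their sum optimistic. Each query is explored against every opposing action, so the interaction between two levels is bounded at the finer of their two precisions. These interactions are again absorbed by $\Psi$. The exception is the top level against itself, which contributes about $\theta$ with coefficient one. This coefficient prevents errors from growing exponentially in $H$.

\noindent\textbf{Step (3): exploration is charged to the next step.} \textsc{Explore} may run for a long time. Outside its last two requests, however, it leads to states whose expected width is nearly that of the current state. Only the remaining requests have to be counted, and their number is bounded in advance.

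For Theorem \ref{thm:regret}, we hide a chain $a_1,b_1,\dots,a_m,b_m$ in which each action is beaten by the next. Until the chain is found, the gap is $\Omega(1/m^2)$. Privacy forces the agent to play $a_i$ about $B/\epsilon$ times before it can act on the identity of $b_i$, and all these plays are exploitable. The links must be found one after another, so their costs add up.

\section{Conclusion}

Up to logarithms and powers of the horizon, equilibria of zero-sum Markov games can be learned privately at the optimal rate, with no dependence on the number of joint actions. Under central DP, regret has a strictly larger privacy cost. The exact exponent of that cost, the optimal dependence on $H$ and the extension to general-sum games remain open.

\appendix

\section{Extended related works}\label{sec:erw}

\textbf{Self-play.} Upper and lower value functions for self-play were developed by \citet{bai2020,liu2021}. \citet{li2022} remove the joint action space when a generative model is available. Our batched monotone updates resemble those of Delayed Q-learning \citep{strehl2006}. The separation between a learner and a Privatizer follows \citet{chowdhury2022}.

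\textbf{Private saddle points.} \citet{boob2021,bassily2023,bassily2024} study private saddle-point problems in which each sample reveals a whole loss function. Here a sample reveals one entry of a matrix that changes over time. Recursive regularization \citep{allenzhu2018,bassily2023} also uses anchors with geometrically varying weights. Those anchors are added once and then stay fixed, whereas ours are refreshed at their own time scales.

\textbf{Lower bounds.} Lemma \ref{lem:measure}(2) is a version of the coupling arguments of \citet{karwa2018,azize2022}. The packing method is from \citet{hardt2010}. Chains are a standard device in oracle complexity, and \citet{kornowski2025} prove oracle lower bounds for matrix games. Our chain is designed so that probing it is exploitable.

\section{Proof of main theorems}\label{sec:proofmain}

By construction, $\ov^k$ and $\Theta^k$ are nonincreasing in $k$, and $\uv^k$ is nondecreasing. The entries of $\overline M_k$ and $\underline M_k$ lie in $[0,1]$. Every call to \textsc{Solve} has $\alpha/(192H)\le\theta<1$, so
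\begin{equation}\label{eq:params}
1\le L\le\iota-1,\qquad \theta/2<2^{-L}\le\theta,\qquad R\le T\theta.
\end{equation}
A \emph{query} is a call to \textsc{Query}, and we denote it by its vector $q$. The query $q_{\ell,t}$ has level $\ell$ and is \emph{in use} throughout its block. The query $d_t$ has level $0$ and is in use at iteration $t$ only. We write $\ell(q)$ for the level, $w_q$ for the anchor of that level while $q$ is in use, and $k(q)$ for the index $k$ in its call to \textsc{Measure}. Later queries have larger or equal $k(q)$. The symbol $\sum_{q,t}$ runs over all pairs such that $q$ is in use at $t$. Each $q$ appears in it $2^{\ell(q)}$ times.

\subsection{Properties of private estimations}

At most $HSK$ requests and $HSK$ calls to \textsc{Solve} occur. Assumption \ref{assump}(1) with $\lambda=\pm\iota$ gives $\P(|\zeta|>1)\le2e^{1-\iota}$ for each request.

Fix a call to \textsc{Solve} and one of the $AB$ vertices $u$ of $\mathcal Z$. List in order the requests made by \textsc{Measure} inside its queries. If the $i$-th one measures row $a$ of $q$, put $c_i=\|q^y\|_1(w_q-u)^x(a)$. If it measures column $b$, put $c_i=\|q^x\|_1(w_q-u)^y(b)$. Each $c_i$ is known when its request is opened, and $|c_i|\le2$. Hence $\exp(\eta\sum_{i\le j}c_i\zeta_i-\eta^2\sum_{i\le j}c_i^2)$ is a supermartingale in $j$. By Ville's inequality, with probability at least $1-e^{-\iota}$,
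\begin{equation}\label{eq:ville}
\sum_ic_i\zeta_i\le\eta\sum_ic_i^2+\iota/\eta.
\end{equation}
Let $\mathcal E$ be the event that the conclusion of Assumption \ref{assump}(2) holds, that $|\zeta|\le1$ for all requests, and that \eqref{eq:ville} holds for all calls and vertices. A union bound gives $\P(\mathcal E)\ge1-\beta/2$. On $\mathcal E$, every answer is within $\sigma$ of its target.

\subsection{Proof of UCB and LCB}

\begin{lemma}\label{lem:ucb}
On $\mathcal E$, $\uv_h^k\le V_h^{\widehat\mu^k,\dagger}\le V_h^\star\le V_h^{\dagger,\widehat\nu^k}\le\ov_h^k$ for all $h,k$.
\end{lemma}

\begin{proof}
We claim that at all times $\ov_h(s)\ge\max_a\E_{b\sim\widehat\nu_h(\cdot|s)}[r_h+P_h\ov_{h+1}](s,a,b)$. This holds initially, and it is preserved when $\ov_{h+1}$ decreases. It also holds after an update at $(h,s)$, because line \ref{line:final} of \textsc{Solve} gives $\overline v\ge\max_a(\overline M_k\bar y)(a)$ for an earlier index $k$. Backward induction on $h$ now gives the last inequality. The first is symmetric.
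\end{proof}

\subsection{Analysis of one call to \textsc{Solve}}

\begin{lemma}\label{lem:solve}
Suppose that $\mathcal E$ holds and that $\ov^k_{h+1}-\uv^k_{h+1}\le H\Theta^k_{h+1}$ for all $k$. Then every completed call $\textsc{Solve}(h,s,\theta)$ returns $\overline v-\underline v\le\rho\theta$.
\end{lemma}

\begin{proof}
Let $M=\frac1H[r_h+P_hV^\star_{h+1}](s,\cdot,\cdot)$ and $W_k=[P_h\Theta^k_{h+1}](s,\cdot,\cdot)$. Split $G_k=J+U_k$, where
\[
Jv=(Mv^y,-M^\top v^x),\qquad U_kv=\big((\overline M_k-M)v^y,\ (M-\underline M_k)^\top v^x\big).
\]
The map $J$ is skew-symmetric, and $|\ip{Jv}{v'}|\le\|v\|\|v'\|$. By Lemma \ref{lem:ucb} and the hypothesis, $\overline M_k-M$ and $M-\underline M_k$ are entrywise nonnegative, and their sum is at most $W_k$. Therefore
\[
|\ip{U_kv}{v'}|\le|v'^x|^\top W_k|v^y|+|v^x|^\top W_k|v'^y|.
\]
Once $\textsc{Explore}(p,\sigma)$ has ended, $\E_pW_k\le\theta+2\sigma$ in all later episodes, because $W_k$ is nonincreasing. For a probe of a query $q$, this is at most $4\cdot2^{-\ell(q)}$ by \eqref{eq:params}. So for every $k\ge k(q)$ and every vector $v$,
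\begin{equation}\label{eq:explored}
\max\big\{|\ip{U_kq}{v}|,\,|\ip{U_kv}{q}|\big\}\le4\cdot2^{-\ell(q)}\|q\|\|v\|.
\end{equation}
If $\ell(q)=L$, then $q\in\mathcal Z$, and line \ref{line:top} also gives
\begin{equation}\label{eq:top}
\ip{U_{k(q)}q}{q}\le(q^x)^\top W_{k(q)}q^y\le(1+2\eta)\theta.
\end{equation}
The query $q$ returns $G_{k(q)}q+\xi_q$, where $\|\xi_q\|_\infty\le2^{-\ell(q)}\|q\|$.

Recall $\Psi=\sum_{t,\ell}2^{-\ell}\|z_t-w_{\ell,t}\|^2$, and put $\Phi=\sum_q\|q\|^2$. Since $d_1=0$ and $d_{t+1}=z_t-w_{0,t}$, we have $\sum_{t\le T+1}\|d_t\|^2\le\Psi$. For $\ell<L$ we have $\|q_{\ell,t}\|^2\le2\|z_t-w_{\ell,t}\|^2+2\|z_t-w_{\ell+1,t}\|^2$, which gives $\sum_t\sum_{\ell<L}2^{-\ell}\|q_{\ell,t}\|^2\le6\Psi$. There are $R$ queries of level $L$, each of norm $2$. Thus
\begin{equation}\label{eq:phi}
\sum_{q:\,\ell(q)<L}\|q\|^2\le7\Psi,\qquad\Phi\le7\Psi+4R.
\end{equation}
At most two queries of any level are in use at one iteration. Cauchy--Schwarz therefore gives
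\begin{equation}\label{eq:cs}
\sum_{q,t}2^{-\ell(q)}\|q\|\,\|z_t-w_q\|\le\sqrt{2\Phi\Psi}.
\end{equation}
Fix a vertex $u$ of $\mathcal Z$. We prove five estimates.

\noindent\textbf{(i) The update.} The optimality condition of line \ref{line:step} gives
\[
\ip{g_t}{u-z_t}=\gamma\sum_{\ell=0}^L2^{-\ell}\big[\KL(u\|w_{\ell,t})-\KL(u\|z_t)-\KL(z_t\|w_{\ell,t})\big].
\]
Let $I$ be a level-$\ell$ block, and let $w'$ be the normalized geometric mean of its iterates. By the AM--GM inequality, both normalizing constants are at most one. Hence $\KL(u\|w')\le2^{-\ell}\sum_{t\in I}\KL(u\|z_t)$. At each level, the first two terms therefore telescope over blocks to at most $\gamma\KL(u\|z_0)\le\gamma\iota$. Pinsker's inequality gives $\KL(z\|w)\ge\|z-w\|^2/4$ on $\mathcal Z$. So
\begin{equation}\label{eq:i}
\sum_t\ip{g_t}{u-z_t}\le\gamma\iota^2-\gamma\Psi/4.
\end{equation}

\noindent\textbf{(ii) Stale estimates are optimistic.} Let $G$ be the map $G_k$ measured in line \ref{line:final}. For $z\in\mathcal Z$, the vector $G_kz$ is coordinatewise nonincreasing in $k$. Fix $t$ and put $k_\ell=k(q_{\ell,t})$, so that $k_L\le\dots\le k_0$. Summation by parts gives
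\[
\sum_{\ell=0}^LG_{k_\ell}q_{\ell,t}=G_{k_0}z_{t-1}+\sum_{\ell=1}^L(G_{k_\ell}-G_{k_{\ell-1}})w_{\ell,t}\ge Gz_{t-1}.
\]
In the same way, $\sum_tG_{k(d_t)}d_t\ge G_{k(d_T)}z_{T-1}-G_{k(d_1)}z_0$. Since $|\ip{G_kz}{u}|\le1$ for $z\in\mathcal Z$,
\begin{equation}\label{eq:ii}
T\ip{G\bar z}{u}\le2+\sum_{q,t}\ip{G_{k(q)}q}{u}.
\end{equation}

\noindent\textbf{(iii) The skew part.} The queries in use at $t$ sum to $z_{t-1}+d_t$. Using $z_t=z_{t-1}+d_{t+1}$ and $\ip{Jz_t}{z_t}=0$,
\[
\ip{J(z_{t-1}+d_t)}{z_t}=\ip{Jd_t}{z_{t-1}}-\ip{Jd_{t+1}}{z_t}+\ip{Jd_t}{d_{t+1}}.
\]
The first two terms telescope to $\ip{Jz_{T-1}}{z_T}\le1$. Hence
\begin{equation}\label{eq:iii}
\sum_{q,t}\ip{Jq}{z_t}\le1+\Psi.
\end{equation}

\noindent\textbf{(iv) The cost of optimism.} Let $q$ have level $\ell$ and be in use at $t$. In $\ip{U_{k(q)}q}{z_t}$, expand
\[
z_t=(z_t-w_q)+\sum_{j=0}^{L-\ell}q_{\ell+j,t}.
\]
By \eqref{eq:explored} and \eqref{eq:cs}, the terms $z_t-w_q$ contribute at most $4\sqrt{2\Phi\Psi}$ in total. If $\ell=L$, the only other term is bounded by \eqref{eq:top}.

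Suppose $\ell<L$. Since $k(q)\ge k(q_{\ell+j,t})$, we may apply \eqref{eq:explored} to the query $q_{\ell+j,t}$, which has the finer precision:
\[
|\ip{U_{k(q)}q}{q_{\ell+j,t}}|\le4\cdot2^{-j/2}\,\big(2^{-\ell/2}\|q\|\big)\big(2^{-(\ell+j)/2}\|q_{\ell+j,t}\|\big).
\]
For fixed $j$, Cauchy--Schwarz and \eqref{eq:phi} bound the sum over these pairs $(q,t)$ by $4\cdot2^{-j/2}\sqrt{7\Psi}\sqrt{2\Phi}$. Since $\sum_{j\ge0}2^{-j/2}<3.42$, we obtain
\begin{equation}\label{eq:iv}
\sum_{q,t}\ip{U_{k(q)}q}{z_t}\le(1+2\eta)T\theta+57\sqrt{\Phi\Psi}.
\end{equation}

\noindent\textbf{(v) The noise.} Write $z_t-u=(z_t-w_q)+(w_q-u)$. The first part is handled by \eqref{eq:cs}. The second contributes $\sum_q2^{\ell(q)}\ip{\xi_q}{w_q-u}$, which is the left side of \eqref{eq:ville}. Two distributions have squared Euclidean distance at most $2$, so $\sum_ic_i^2\le2\Phi$. Hence
\begin{equation}\label{eq:v}
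\sum_{q,t}\ip{\xi_q}{z_t-u}\le\sqrt{2\Phi\Psi}+2\eta\Phi+\iota/\eta.
\end{equation}

\noindent\textbf{Combining the estimates.} The sum in \eqref{eq:ii} equals the sum of the left sides of \eqref{eq:i}, \eqref{eq:iii}, \eqref{eq:iv} and \eqref{eq:v}. Using $60\sqrt{\Phi\Psi}\le\eta\Phi+900\Psi/\eta$ and \eqref{eq:phi},
\[
T\ip{G\bar z}{u}\le(1+2\eta)T\theta+\Big(3+\gamma\iota^2+\frac\iota\eta\Big)+12\eta R+\Big(1+21\eta+\frac{900}\eta-\frac\gamma4\Big)\Psi.
\]
The coefficient of $\Psi$ is negative, and $3+\gamma\iota^2+\iota/\eta\le2\gamma\iota^2\le2\eta R$. As $R\le T\theta$, we get $\ip{G\bar z}{u}\le(1+16\eta)\theta$ for every vertex $u$. The final measurement has error at most $\eta\theta$ in each coordinate. Therefore
\[
\overline v-\underline v\le\max_u\ip{G\bar z}{u}+4\eta\theta\le(1+20\eta)\theta=\rho\theta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

After a completed call, the new width is $\rho\theta$. Lemma \ref{lem:solve} and backward induction on $h$ show that $\ov_h^k-\uv_h^k\le H\Theta_h^k$ for all $h,k$ on $\mathcal E$. By Lemma \ref{lem:ucb}, $\gap(\widehat\mu^k,\widehat\nu^k)\le H\Theta_1^k(s_1)$. Widths are nonincreasing, so both quantities in the theorem are at most $\frac HK\sum_{k\le K}\Theta_1^k(s_1)$.

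\noindent\textbf{Reduction to charged visits.} Call $(h,s)$ \emph{charged} in episode $k$ if its process is still running and
\[
\E_{(a,b)\sim\pi_h^k(\cdot,\cdot|s)}[P_h\Theta^k_{h+1}](s,a,b)<\Theta_h^k(s)/\rho^2.
\]
This is determined before the episode. Let $Z_k=\sum_h\Theta_h^k(s_h^k)\one\{(h,s_h^k)\text{ is charged}\}\in[0,H]$, and let $\E_k$ denote expectation given the past of episode $k$.

Put $\Theta_{\min}=\alpha/(48H)$ and $Y_h=(\Theta_h^k(s_h^k)-\Theta_{\min})^+$. If the process at $(h,s_h^k)$ has ended, then $Y_h=0$. If it is running and not charged, then
\[
Y_h\le\rho^2\,\E_k[Y_{h+1}\mid s_h^k]+(\rho^2-1)\Theta_{\min}.
\]
If it is charged, then $Y_h\le\Theta_h^k(s_h^k)$. We have $Y_{H+1}=0$, $\rho^2-1\le3/H$ and $\rho^{2H}\le e^2$. Unrolling gives
\[
\Theta_1^k(s_1)\le\Theta_{\min}+e^2(3\Theta_{\min}+\E_kZ_k)\le\frac{\alpha}{2H}+8\,\E_kZ_k.
\]
Also $\E_ke^{-Z_k/H}\le e^{-\E_kZ_k/(2H)}$. By Markov's inequality, with probability at least $1-\beta/2$,
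\[
\sum_k\E_kZ_k\le2\sum_kZ_k+2H\log(2/\beta).
\]

\noindent\textbf{Counting charged visits.} We bound $\sum_kZ_k$ on $\mathcal E$. Consider a call $\textsc{Explore}(p,\sigma)$, finished or not, that has opened $j\ge3$ requests. The answer to request $j-1$ exceeded $\theta+\sigma$, so $\E_pW_k>\theta$ when that request was opened. By monotonicity, this also held in all earlier episodes. Thus no visit to the first $j-2$ requests is charged.

Call a request \emph{critical} if it is made by \textsc{Measure} or is one of the last two of a call to \textsc{Explore}. All charged visits belong to critical requests. One call to \textsc{Solve}, finished or not, has at most $2T2^{-\ell}$ queries of level $\ell$. Each has at most $3(A+B)$ critical requests, of precision $2^{-\ell}$. Lines \ref{line:top} and \ref{line:final} add at most $2R+A+B$ critical requests of precision $\eta\theta$. Since $R=\tO(H^2)$ and $2^L<2/\theta$, the critical requests of the call satisfy
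\[
\sum\sigma^{-2}=\tO(H^2N/\theta^2),\qquad\sum\sigma^{-1}=\tO(H^2N/\theta).
\]
Suppose the call lasts $D$ episodes. The durations $D_i$ of its critical requests sum to at most $D$, so $\sum_i\sqrt{D_i}/\sigma_i\le(D\sum_i\sigma_i^{-2})^{1/2}$. Each charged visit contributes $\rho^2\theta\le4\theta$. By Assumption \ref{assump}(2), the contribution of the call to $\sum_kZ_k$ is
\[
\tO\big(H^2N/\theta+H^2NE_1+HE_2\sqrt{ND}\big).
\]
Here $1/\theta\le192H/\alpha$. Each of the $HS$ processes makes $\tO(H)$ calls, whose durations sum to at most $K$. Therefore
\[
\sum_kZ_k\le\tO\big(H^5SN/\alpha+H^4SNE_1+H^{5/2}SE_2\sqrt{NK}\big).
\]
Substituting this into the bound on $\frac HK\sum_k\Theta_1^k(s_1)$ proves the theorem.\qed

\subsection{Change of measure}

All our lower bounds use \emph{contextual games}, specified by matrices $M_s\in[0,1]^{A\times B}$ for $s\in\mathcal S$. Step 1 moves to a uniformly random state. At step 2, state $s$ moves to a fixed winning state with probability $M_s(a,b)$, and to a fixed losing state otherwise. The only nonzero reward is $1$, at the winning state at step 3. The gap of a policy pair is then the average over $s$ of the gap of its step-2 strategies in the matrix game $M_s$.

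Under a policy $\pi$, the total variation distance between the trajectory laws of two such games is
\[
\Delta(\pi)=\frac1S\sum_{s,a,b}\pi_2(a,b|s)\,|M_s(a,b)-M_s'(a,b)|.
\]
We use the following fact repeatedly. Suppose $\varphi\ge0$ satisfies $\max\varphi\le e^\epsilon\min\varphi$, and $P,P'$ are at total variation distance at most $\Delta$. Since $e^\epsilon-1\le2\epsilon$,
\begin{equation}\label{eq:tv}
|\E_P\varphi-\E_{P'}\varphi|\le2\epsilon\Delta\min\varphi,\qquad\text{and so}\qquad\E_P\varphi\le e^{2\epsilon\Delta}\,\E_{P'}\varphi.
\end{equation}

\begin{lemma}\label{lem:measure}
Suppose that an agent satisfies $\epsilon$-central DP.\\
(1) It satisfies $\epsilon$-JDP.\\
(2) The laws $\P,\P'$ of $(\pi^1,\dots,\pi^k)$ in two contextual games satisfy $|\log(d\P/d\P')|\le2\epsilon\sum_{j\le k}\Delta(\pi^j)$. For $k=K$, this also holds for the whole transcript.
\end{lemma}

\begin{proof}
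Only finitely many trajectories can occur in either statement. Let $p(\tau|X)$ be the density of the transcript $\tau$, with respect to a common dominating measure, when the agent is fed $X=(X_1,\dots,X_K)$. The policy $\pi^j$ depends only on $X_1,\dots,X_{j-1}$ and the agent's coins. So in the interaction, $(\tau,X)$ has density $p(\tau|X)\prod_jP_j(X_j|\pi^j)$, where $P_j(\cdot|\pi)$ is the trajectory law of episode $j$ under $\pi$.

For (1), replacing the $k$-th pair changes only $P_k$. After summing over $X_k$, the density of $(\tau,(X_j)_{j\ne k})$ changes by a factor of at most $e^\epsilon$.

For (2), fix $\tau$. Its density is the mean of $p(\tau|X)$ over independent $X_j\sim P_j(\cdot|\pi^j)$. Replace these laws one at a time and apply \eqref{eq:tv}. The same argument applies to a prefix of the transcript.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

By symmetry, assume $B\ge A$. Put
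\[
\Lambda=\frac{SB}{32\epsilon},\qquad m=\left\lfloor\min\big\{(K/\Lambda)^{1/3},(A/64)^{1/4}\big\}\right\rfloor\ge2,\qquad K_0=\lfloor\Lambda m^3\rfloor\le K.
\]
It suffices to show that a random contextual game has $\E[\mathrm{Regret}(K_0)]\ge m\Lambda/96$.

\noindent\textbf{The game.} Independently for each state, draw distinct rows $a_1,\dots,a_m$ and distinct columns $b_1,\dots,b_m$ uniformly at random. Let $M_s=(1+\Gamma)/2$, where
\[
\Gamma(a,b)=\frac{\one\{a=a_1\}}{2m}-\sum_{j=1}^m\one\{(a,b)=(a_j,b_j)\}+\sum_{j=1}^{m-1}\one\{(a,b)=(a_{j+1},b_j)\}.
\]
The matrix $\Gamma$ has a zero row, and the uniform distribution on $b_1,\dots,b_m$ holds every row to at most $0$. So its value is $0$. If $(x,y)$ has gap $g$ in $\Gamma$, it follows that $\Gamma y\le g$ and $-\Gamma^\top x\le g$ coordinatewise.

The rows give $\frac1{2m}-y(b_1)\le g$ and $y(b_j)-y(b_{j+1})\le g$ for $j<m$. The columns give $x(a_j)-x(a_{j+1})-\frac{x(a_1)}{2m}\le g$ for $j\le m$, where $x(a_{m+1})=0$. Summing the column inequalities shows that $\frac{x(a_1)}{2m}\le g$. Hence
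\begin{equation}\label{eq:chain}
y(b_m)\ge\frac1{2m}-mg,\qquad x(a_j)-x(a_{j+1})\le2g\quad(j<m).
\end{equation}

Fix a state $s$ and condition on the matrices of the other states. Let $(x^k,y^k)$ be the marginals of $\pi_2^k(\cdot,\cdot|s)$, and let $g_k$ be their gap in $\Gamma$. Let $x^{\le k}$ and $y^{\le k}$ be the cumulative sums. For $i<m$, let $\tau_i$ be the first $k\le K_0$ with $x^{\le k}(a_i)\ge\Lambda$, or $K_0$ if there is none. Call $i$ \emph{good} if
\[
x^{\le\tau_i}(a_j)<\Lambda/4\ \text{ for all }j>i,\qquad\text{and}\qquad y^{\le\tau_i}(b_m)\le K_0/(4m).
\]

\noindent\textbf{Each index is good with probability at least $1/6$.} Form a truncated game by deleting the terms with $j\ge i$ from both sums in $\Gamma$. It depends only on $a_1,\dots,a_i,b_1,\dots,b_{i-1}$. Run the agent on the truncated game, and condition on these actions and on the transcript. Then $\tau_i$ is fixed. Each remaining chain row is uniform over at least $A/2$ rows, each remaining chain column is uniform over at least $B/2$ columns, and the rows are independent of the columns.

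At most $4K_0/\Lambda$ rows have cumulative mass at least $\Lambda/4$. So the first condition fails with probability at most $8m^4/A\le1/8$. At most $4m$ columns have mass above $K_0/(4m)$. So the second fails with probability at most $8m/B\le1/8$.

Let $F$ be the total probability that $\pi_2^1(\cdot,\cdot|s),\dots,\pi_2^{\tau_i}(\cdot,\cdot|s)$ assign to the deleted cells. One of these cells is $(a_i,b_i)$, and row $a_i$ has mass at most $\Lambda+1\le2\Lambda$. There are fewer than $2m$ others, each with a random row and a random column. Thus
\[
\frac\epsilon S\,\E F\le\frac\epsilon S\left(\frac{4\Lambda}B+\frac{8mK_0}{AB}\right)\le\frac18+\frac{m^4}{4A}\le\frac14.
\]
By Markov's inequality and a union bound, the event that $i$ is good and $F\le S/\epsilon$ has probability at least $1/2$ in the truncated game.

Now fix the whole chain. The intersection of this event with $\{\tau_i=k\}$ is determined by $\pi^1,\dots,\pi^k$. On it, $2\epsilon\sum_{j\le k}\Delta(\pi^j)=\epsilon F/S\le1$. By Lemma \ref{lem:measure}(2), passing to the true game reduces its probability by a factor of at most $e$. Summing over $k$ and averaging over the chain shows that $i$ is good with probability at least $1/(2e)\ge1/6$.

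\noindent\textbf{Each good index costs $\Lambda/4$.} Suppose first that some good $i$ has $x^{\le K_0}(a_i)<\Lambda$. Then $\tau_i=K_0$, and the first inequality in \eqref{eq:chain} gives
\[
\sum_{k\le K_0}g_k\ge\frac{K_0}{4m^2}\ge\frac{(m-1)\Lambda}4.
\]
Otherwise, for each good $i$, consider the interval $I_i=\{k\le\tau_i:x^{\le k}(a_i)\ge\Lambda/4\}$. During $I_i$, row $a_i$ receives mass at least $3\Lambda/4$, and row $a_{i+1}$ receives less than $\Lambda/4$. The second inequality in \eqref{eq:chain} gives $\sum_{k\in I_i}g_k\ge\Lambda/4$. These intervals are disjoint: if $i<j$ are good, then $x^{\le\tau_i}(a_j)<\Lambda/4$, so $I_j$ begins after $\tau_i$.

In both cases, $\sum_{k\le K_0}g_k$ is at least $\Lambda/4$ times the number of good indices. Its expectation is therefore at least $(m-1)\Lambda/24\ge m\Lambda/48$. The gap in $M_s$ is $g_k/2$, and averaging over $s$ finishes the proof.\qed

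\section{Missing proofs in Section \ref{sec:private}}\label{sec:proofprivate}

\begin{proof}[Proof of Lemma \ref{lem:central}]
We use two standard facts \citep[Theorems 3.6 and 3.23]{dwork2014}. Adding $\Lap(2/\epsilon_0)$ to a statistic of sensitivity $2$ is $\epsilon_0$-DP. For a stream of statistics of sensitivity $1$, each perturbed by $\Lap(4/\epsilon_0)$, the first time they reach a threshold perturbed by $\Lap(2/\epsilon_0)$ is $\epsilon_0$-DP.

Changing one episode changes each visit count of a request by at most $1$. Given the closing time, it changes the sum over the first $n$ visits by at most $2$, because at most one term leaves and one enters. So the closing time and answer of one request are together $2\epsilon_0$-DP.

The list of all closing times and answers determines all requests and the transcript. Requests use independent noise, so the density of a fixed list is a product with one factor per request. Replacing $X_k$ by $X_k'$ affects only the requests that are open in episode $k$ at a pair visited by $X_k$ or $X_k'$. There are at most $2H$ of these. The density therefore changes by a factor of at most $e^{4H\epsilon_0}=e^\epsilon$. This proves central DP, and Lemma \ref{lem:measure}(1) gives JDP.

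For utility, define $n\sigma\zeta$ as the sum of $f-\bar f$ over the visits used in step (2), plus the final Laplace variable. If the request never closes, apply this definition after episode $K$. The sum has at most $n$ martingale differences, each with range of length $2$. The Laplace part of $\zeta$ is independent of the sum and has scale $b=2/(\epsilon_0n\sigma)\le1/(2\iota)$. For $|\lambda|\le\iota$, Hoeffding's lemma gives
\[
\E e^{\lambda\zeta}\le\frac{e^{\lambda^2/(2n\sigma^2)}}{1-\lambda^2b^2}\le e^{\lambda^2/(2\iota^2)+2\lambda^2b^2}\le e^{\lambda^2/\iota^2}.
\]
Step (1) uses at most $2HSK$ Laplace variables. With probability at least $1-2HSKe^{-\iota}\ge1-\beta/4$, each is at most $\iota$ times its scale in absolute value. Then no request closes with fewer than $n$ visits, so every answer equals $\bar f+\sigma\zeta$. Also, no request receives more than $n+12\iota/\epsilon_0+1\le3\iota^2/\sigma^2+16\iota/(\epsilon_0\sigma)$ visits.
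\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Two trajectories give different laws to at most $4H$ signs. Each of these has likelihood ratio at most $(1+\kappa)/(1-\kappa)\le e^{3\kappa}$. Since $12H\kappa=\epsilon$, the message satisfies $\epsilon$-LDP.

The weights of a request are nonincreasing powers of two below one. Before its $i$-th episode, both $1$ and $\sum_{j<i}\omega_j\chi_j$ are therefore integer multiples of $\omega_i$. So the weighted count cannot jump over $1$, and it never exceeds $1$. Moreover,
\[
\sum_{i\le K}\omega_i^2\le\frac{\sigma^2(1+\log K)}{4\iota^3}\le\frac{\sigma^2}{4\iota^2}.
\]
Define $\sigma\zeta=\sum_i\omega_i(\chi_i'-\bar f\chi_i)$, summing over the episodes in which the request is open. If the request closes, its answer is exactly $\bar f+\sigma\zeta$. Given the earlier episodes, the $i$-th term has mean zero and absolute value at most $2\omega_i$. Hoeffding's lemma gives $\E e^{\lambda\zeta}\le\exp(2\lambda^2\sum_{i\le K}\omega_i^2/\sigma^2)\le e^{\lambda^2/\iota^2}$.

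Let $I_i$ indicate a visit in the $i$-th episode. By the maximal Azuma--Hoeffding inequality, the martingale $\sum_i\omega_i(\chi_i-\kappa I_i)$ stays above $-1$ except with probability $e^{-2\iota^2}$. A union bound makes this hold for all requests with probability at least $1-\beta/4$. Then $\kappa\omega_D\sum_{i\le D}I_i\le2$ for a request that is open for $D$ episodes. Since $\omega_D\ge\sigma/(4\sqrt{\iota^3D})$, it has at most $96H\iota^{3/2}\sqrt D/(\epsilon\sigma)$ visits.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:central} and \ref{thm:local}]
Substitute Lemmas \ref{lem:central} and \ref{lem:local} into Theorem \ref{thm:main}. In the cumulative bound, the case $\alpha=H$ means that $K\le H^4SN$. The trivial bound $HK\le\sqrt{H^6SNK}$ then suffices.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lowercentral} and \ref{thm:lowerlocal}]
By symmetry, assume $A\ge B$. Let $\delta=10\alpha\le1/4$. Draw independent uniform rows $a_s$, and let $M_s(a,b)=\frac12+\delta\one\{a=a_s\}$. The gap of the output is $\delta$ times the average over $s$ of $1-\mu_2^{\rm out}(a_s|s)$. An $\alpha$-correct agent has expected gap at most $\alpha+\delta/4=0.35\delta$. So some state $s$ has $\E\mu_2^{\rm out}(a_s|s)\ge0.65$.

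Let $\P$ be the law of the output in this game, and let $\P_0$ be its law when $M_s$ is replaced by the constant $1/2$. In the latter game the interaction is independent of $a_s$, so the same expectation is $1/A\le1/2$. By the inequalities of Pinsker and Jensen, the average of $\KL(\P_0\|\P)$ over the hidden rows is at least $2(0.15)^2$. We bound this average from above in three ways.

\begin{itemize}
\item For any agent, the expected number of plays of $a_s$ at state $s$ in step 2 of the modified game is $K/(SA)$. The chain rule gives the bound $4\delta^2K/(SA)$. Hence $K=\Omega(SA/\alpha^2)$.
\item Under central DP, apply Lemma \ref{lem:measure}(2) with $\Delta(\pi^k)=\delta\mu_2^k(a_s|s)/S$. This gives the bound $2\epsilon\delta K/(SA)$. Hence $K=\Omega(SA/(\alpha\epsilon))$.
\item Under LDP, condition on the past and apply \eqref{eq:tv} to the density of the $k$-th message. The $\chi^2$ divergence between its two laws, and so their relative entropy, is at most $(2\epsilon\Delta(\pi^k))^2$. Since $\sum_a\mu_2^k(a|s)^2\le1$, the chain rule gives the bound $4\epsilon^2\delta^2K/(S^2A)$. Hence $K=\Omega(S^2A/(\alpha\epsilon)^2)$.
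\end{itemize}

It remains to prove the privacy term under JDP. Let $A=B$ be even, and now put $\delta=16\alpha\le1/(2A)$. Group the rows into pairs. Let each $u_s\in\{-1,1\}^A$ take opposite signs within every pair, so that $u=(u_s)_s$ has $d=SA/2$ free signs. Define
\[
M_s^u(a,b)=\tfrac14+\tfrac12\one\{a=b\}+\delta u_s(a).
\]
The distribution $\frac1A-2\delta u_s$ on columns holds every row to $\frac14+\frac1{2A}$. So if $(x,y)$ has gap $g$ in $M_s^u$, each of the numbers $\frac12y(a)+\delta u_s(a)-\frac1{2A}$ is at most $g$. These numbers sum to zero, so their absolute values sum to at most $2Ag$.

If one output is $\alpha$-approximate Nash for both $u$ and $u'$, it follows that $\delta\|u-u'\|_1\le4SA\alpha$. Then $u$ and $u'$ differ in at most $d/8$ free signs. By the Gilbert--Varshamov bound, there is a set of at least $e^{d/8}$ choices of $u$, any two of which differ in at least $d/4$ free signs. Their sets $\mathcal O_u$ of $\alpha$-approximate equilibria are disjoint.

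Generate each pair of users from a uniform state $s$ and a uniform number in $[0,1]$. The response to $(a,b)$ at step 2 is the winning state exactly when that number is at most $M_s^u(a,b)$. Compare this with the users generated for $u=0$. They differ only if the number is within $\delta$ of $1/4$ or $3/4$, which has probability at most $4\delta$. Under JDP, the law of the output changes by a factor of at most $e^\epsilon$ when one pair is replaced. Applying \eqref{eq:tv} once per episode gives
\[
1\ge\sum_u\P_{0}(\mathcal O_u)\ge e^{-8\epsilon\delta K}\sum_u\P_u(\mathcal O_u)\ge\tfrac34e^{d/8-8\epsilon\delta K},
\]
where $\P_u$ now denotes the law of the output in the game $M^u$. Since $d\ge16$, we conclude that $K=\Omega(d/(\epsilon\delta))=\Omega(SA/(\alpha\epsilon))$.
\end{proof}

\end{document}
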